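# The Complexity of Rare-Event Simulation with Markov Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient exponential tilting of a Markov random walk needs an eigenfunction that can rarely be computed, and link functions have been proposed as a substitute. We determine what the substitution costs. Suppose that the latent chain, simulated under a link function, mixes in $L^2$ at rate $\rho$ and leaves a bounded residual in the likelihood ratio. Let $\beta$ be the excess of the largest residual over the log-eigenvalue, divided by $\log(1/\rho)$. Consider the worst-case number of simulated transitions needed to estimate a large deviation probability at horizon $n$ within relative error $\varepsilon$. This number has order $(n/\varepsilon)^2$ if $\beta<2/3$, has exact exponent $(2-\beta)/(2-2\beta)$ in $n/\varepsilon$ if $2/3\le\beta<1$, and is exponential in $n$ if $\beta>1$. The upper bounds are attained by a two-stage branching algorithm that computes no eigenfunction and whose constants do not depend on the state space. The lower bounds hold for every algorithm, on stochastic volatility models whose Poisson equation is trivial.

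*Subject classifications:* Simulation: efficiency; Probability: Markov processes; Analysis of algorithms: computational complexity.

## 1. Introduction

A Markov random walk is a sum $S_n$ whose increments are governed by a latent Markov chain, such as a cumulative return driven by volatility factors. Its tail probabilities are classically estimated by an exponential change of measure built from the principal eigenfunction of a tilted kernel (Ney and Nummelin 1987, Collamore 2002, Dupuis and Wang 2005). For uniformly recurrent chains, this is the only asymptotically efficient time-homogeneous Markov change of measure (Bucklew et al. 1990). The eigenfunction is seldom available outside small finite chains and affine models.

Fuh et al. (2023) replace it by a tractable *link function* and tilt the latent and observed processes separately. They derive a link from the Poisson equation and analyze it in an asymptotic normal regime. They leave open how the quality of an approximate link determines efficiency, and how effort should be divided between tuning and sampling.

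We ask the following question: given a link function and a mixing rate, what is the least cost at which *any* algorithm can estimate a rare-event probability with guaranteed accuracy?

**Motivation and Our Contribution.** For a complicated latent chain, a spectral gap is often the only quantitative information available. We show that the gap and the link enter the answer through one index $\beta$, defined in (4). The index is zero for the eigenfunction link. The contributions are threefold.

First, we find the cost of estimating $\mathbb P(S_n\ge na)$ within relative error $\varepsilon$, uniformly over models (Theorem 1). There are three phases.

| Index | Optimal number of simulated transitions |
|---|---|
| $0<\beta<2/3$ | of order $(n/\varepsilon)^2$ |
| $2/3\le\beta<1$ | polynomial in $n/\varepsilon$, with exponent $(2-\beta)/(2-2\beta)$ |
| $\beta>1$ | exponential in $n$ |

Thus a link may have an error of constant size and still permit polynomial cost for exponentially rare events. The tolerable error is exactly $\log(1/\rho)$.

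Second, we give an algorithm that attains these bounds on a general state space (Theorem 2). It needs no minorization, drift condition, or transition density. Its tuning stage estimates two scalars, at a cost that does not depend on $\varepsilon$.

Third, we prove the matching lower bounds (Theorem 3). They cover splitting, particle methods, state-dependent importance sampling, and links learned from simulation. Beyond the threshold, guaranteed accuracy is exponentially expensive at every finite-state model (Theorem 4), and the problem is NP-hard even when the simulator's code is given (Corollary 3).

**Comparison to Particle Methods.** Resampling is a known way to avoid the eigenfunction (Del Moral and Garnier 2005), and Chan and Lai (2011) prove its logarithmic efficiency for Markov random walks. Relative variance linear in the horizon holds under uniform mixing (Cérou et al. 2011) or a multiplicative drift condition (Whiteley et al. 2012). Whiteley and Kantas (2017) approximate the eigenfunction itself under uniform recurrence. The constants in these bounds involve minorization constants, which a spectral gap does not control.

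Closest to our upper bound are Eberle and Marinelli (2013) and Schweizer (2012). They deduce $L^p$ stability and mean square error bounds for sequential samplers from a sufficiently large spectral gap. We take the use of $L^p$ stability from them, and our branching rule is standard (Crisan et al. 1999). We reach the exact threshold by using moments of order below two, and we treat tail probabilities with an unknown tilting parameter. Nonuniversal power laws in population size have been observed numerically in quantum Monte Carlo (Brand et al. 2022).

**Comparison to Existing Lower Bounds.** The result of Bucklew et al. (1990) concerns importance sampling with independent replications. For sampling on trees with an approximate value function, Zhu and Lu (2026) give polynomial bounds when the Bellman error is $O(1/n)$ and an exponential lower bound when it is constant. Golowich et al. (2026) give upper bounds in terms of divergences from the target, and a lower bound for myopic particle filters. Neither uses mixing of the underlying chain. Our quadratic and exponential lower bounds use the familiar two-point and hidden-state arguments. The intermediate phase needs a different construction. To our knowledge, neither its exponent nor the sharp threshold was known.

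## 2. Basic Setting and Review of Duo-Exponential Tilting

### 2.1. The model and the event of interest

Let $\{X_i\}$ be a Markov chain on a general state space, with kernel $p(x,\mathrm dx')$ and initial law $\nu$. Given the chain, the real increments $Y_i$ are independent, and the law of $Y_i$ depends only on $(X_{i-1},X_i)$. Put $S_n=Y_1+\dots+Y_n$ and
$$\psi(x,x',\theta)=\log\mathbb E[e^{\theta Y_1}\mid X_0=x,X_1=x'],$$
$$Z_n(\theta)=\mathbb E_\nu e^{\theta S_n},\qquad \Lambda(\theta)=\limsup_{n\to\infty}\frac1n\log Z_n(\theta).$$
The target is $p_n=\mathbb P_\nu(S_n\ge na)$. We write $\theta_*>0$ for the minimizer of $\Gamma(\theta)=\Lambda(\theta)-a\theta$. Neither $\Lambda$ nor $\theta_*$ is known to the algorithm.

### 2.2. Review of tilting through a link function

Following Fuh et al. (2023), a link function $k(x,x')$ defines the kernel
$$Q(x,\mathrm dx')=e^{k(x,x')-\phi(x)}p(x,\mathrm dx'),\qquad \phi(x)=\log\mathbb E_xe^{k(x,X_1)}.$$
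Let $\mathbb E^\theta$ denote expectation when the chain follows $Q$ and each increment is tilted by $e^{\theta y-\psi}$. For a bounded function $g$ chosen with the link, define the *residual*
$$u(x,x',\theta)=\psi(x,x',\theta)-k(x,x')+\phi(x)+g(x')-g(x).\tag{1}$$
For every nonnegative functional $G$ of the first $n$ steps,
$$\mathbb E_\nu[Ge^{\theta S_n}]=\mathbb E^\theta_\nu\Big[G\,e^{g(X_0)-g(X_n)}\exp\sum_{i=1}^nu(X_{i-1},X_i,\theta)\Big].\tag{2}$$

The *trivial link* $k=g=0$ gives $Q=p$ and $u=\psi$. At the other extreme, suppose that $e^g$ is the eigenfunction at $\theta$ and $k=\psi(x,x',\theta)+g(x')$. Then $u(\cdot,\cdot,\theta)$ is the constant $\Lambda(\theta)$.

## 3. Efficiency Criteria and the Three Phases

Suppose that $Q$ has an invariant probability $\pi$, and write $\|\cdot\|_q$ for the norm of $L^q(\pi)$. We assume that, for some $\rho\in(0,1)$ and $B\ge1$,
$$\|Q^mf-\pi(f)\|_2\le B\rho^m\|f\|_2\qquad\text{for all }m\text{ and }f.\tag{3}$$

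**Definition 1 (Index of a Link).** With $\bar u(\theta)$ the essential supremum of $u(\cdot,\cdot,\theta)$, the index is
$$\beta(\theta)=\frac{\bar u(\theta)-\Lambda(\theta)}{\log(1/\rho)}.\tag{4}$$

The numerator bounds the rate at which one path can gain weight on the average path. The denominator is the rate at which the chain forgets its state.

An *instance* consists of a model, a pair $(k,g)$, and a level $a$. Let $\mathcal C(\rho,\beta,B,\Theta)$ be the class of instances that satisfy Assumptions EC.1–EC.3 and have $\beta(\theta)\le\beta$ on the interval $\Theta$. Besides (3), these assumptions say that $u$, $g$, and $\mathrm d\nu/\mathrm d\pi$ are bounded by $B$, that $\Lambda$ is strongly convex, and that $\theta_*\in\Theta$.

**Definition 2 (Complexity).** A *call* either draws a state from $\nu$, or draws one step $(X',Y)$ under $\mathbb E^\theta$ from any previously generated state, for a chosen $\theta$. It also returns the corresponding values of $u$ and $g$. An algorithm knows $n$, $a$, $\varepsilon$, and the class, and learns about the model only through adaptively chosen calls. The complexity $\mathcal N(n,\varepsilon)$ is the least number of calls with which some algorithm achieves
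$$\mathbb P(|\hat p-p_n|\le\varepsilon p_n)\ge3/4\tag{5}$$
on every instance of the class.

**Theorem 1.** *Fix $\rho\in(0,1)$, $\beta>0$, and $\eta>0$. Each upper bound below holds for every $(B,\Theta)$, and each lower bound holds for some $(B,\Theta)$. There are constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $e^{-cn}\le\varepsilon\le1/2$:*

*(i) If $\beta<2/3$, then $c(n/\varepsilon)^2\le\mathcal N(n,\varepsilon)\le C(n/\varepsilon)^2$.*

*(ii) If $2/3\le\beta<1$, then*
$$c(n/\varepsilon)^{\kappa(\beta)-\eta}\le\mathcal N(n,\varepsilon)\le C(n/\varepsilon)^{\kappa(\beta)+\eta},\qquad\kappa(\beta)=\frac{2-\beta}{2-2\beta}.$$

*(iii) If $\beta>1$, then $\mathcal N(n,\varepsilon)\ge e^{cn}$.*

For example, the exponent is $3$ at $\beta=0.8$ and $5.5$ at $\beta=0.9$. Theorem 1 follows from Lemma 1(i) and Theorems 2 and 3 below. All proofs are in the Electronic Companion.

## 4. A Branching Algorithm without Eigenfunctions

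Throughout this section $\beta<1$ and the instance belongs to $\mathcal C(\rho,\beta,B,\Theta)$. Constants depend only on $\rho,\beta,B$, and the numbers $q$ and $R$ introduced below.

### 4.1. Basic properties of the tilted operators

For complex $z$, define
$$K_zf(x)=\int Q(x,\mathrm dx')\,e^{-k(x,x')+\phi(x)+g(x')-g(x)}\,\mathbb E[e^{zY_1}\mid x,x']\,f(x').$$
For real $z$, this is $Q$ weighted by $e^u$. By (2),
$$Z_m(z)=\pi(f_0K_z^mf_1),\qquad f_0=e^g\,\frac{\mathrm d\nu}{\mathrm d\pi},\quad f_1=e^{-g}.$$
A star denotes transposition with respect to $\pi$. Call $q\in(2,3]$ *admissible* if, for some $\varrho<\rho^\beta$ and $C_0$ that are uniform over the instances considered,
$$\|Q^mf\|_q+\|Q^{*m}f\|_q\le C_0\varrho^m\|f\|_q+C_0\|f\|_1\qquad\text{for all }m,f.\tag{6}$$

**Lemma 1.** *(i) Every $q\in(2,3]$ with $q<2/\beta$ is admissible.*

*(ii) For reversible $Q$, every $q\in(2,3]$ is admissible if*
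$$1-\frac2q<\omega_\beta:=\frac{\operatorname{arccosh}(\rho^{\beta-1})}{\operatorname{arccosh}(\rho^{-1})}.$$

**Lemma 2.** *Let $q$ be admissible. There are $\gamma<1$ and $\xi_0\in(0,1]$ such that the following hold for all $\theta\in\Theta$ and $m\ge0$.*

*(i) There are $r,l\ge0$ with $\|r\|_q+\|l\|_q\le C$ and*
$$\|e^{-m\Lambda(\theta)}K_\theta^mf-r\,\pi(lf)\|_q\le C\gamma^m\|f\|_q.$$
*Moreover, $\pi(r<\delta)+\pi(l<\delta)\to0$ as $\delta\to0$, uniformly over instances.*

*(ii) $c\le e^{-m\Lambda(\theta)}Z_m(\theta)\le C$.*

*(iii) On $|z-\theta|\le2\xi_0$, $\Lambda$ has an analytic extension bounded by $C$, and*
$$\|K_z^m\|_q+\|K_z^{*m}\|_q\le Ce^{m\operatorname{Re}\Lambda(z)}.$$

The eigenfunctions $r$ and $l$ appear only in the analysis, where they explain the exponent. The particles below have density roughly proportional to $l$, and a particle at $x$ is worth about $r(x)$. Hölder's inequality bounds $\pi(lr^{q-1})$, so this worth has a moment of order $q-1$. We get a second moment when $\beta<2/3$, and a moment of order above one when $\beta<1$.

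### 4.2. A two-stage algorithm

A *branching run* with parameters $(\theta,L,n,N)$ proceeds as follows. Each $U$ is a fresh uniform variable on $[0,1)$.

1. Draw $N$ states from $\nu$. Replace each state $x$ by $\lfloor e^{g(x)}+U\rfloor$ particles at $(x,0)$.
2. For $t=1,\dots,n$, each particle $(x,y)$ makes one call and is replaced by $\lfloor e^{u(x,X',\theta)-L}+U\rfloor$ particles at $(X',y+Y)$.
3. Summing over the last generation, return
$$\hat Z=\frac{e^{nL}}N\sum_{(x,y)}e^{-g(x)},\qquad \hat p=\frac{e^{nL}}N\sum_{(x,y)}e^{-g(x)-\theta y}\,\mathbb 1\{y\ge na\}.$$

By (2), these estimators are unbiased for $Z_n(\theta)$ and $p_n$, whatever $\theta$ and $L$ are.

**Proposition 1.** *Let $q$ be admissible and $\alpha=q-1$. Suppose that $\theta\in\Theta$ and $|L-\Lambda(\theta)|\le R/n$. Then a run makes at most $CnN$ calls in expectation, and*
$$\mathbb E|\hat Z/Z_n(\theta)-1|^\alpha\le Cn/N^{\alpha-1}.$$
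*If also $|\theta-\theta_*|\le R/\sqrt n$ and $n\ge n_0$, the same bound holds for $\mathbb E|\hat p/p_n-1|^\alpha$.*

It remains to find suitable $\theta$ and $L$. We do so by doubling the horizon. Below, $D$ and the constants $C$ are sufficiently large. Every run is aborted if it exceeds a large constant multiple of the bound on its expected cost.

**Algorithm 1.**

*Stage 0 (Preparation).* Choose $k$, $g$, and an admissible $q$. Take any $\hat\theta\in\Theta$ and set $\hat\Gamma=0$.

*Stage 1 (Tuning).* For $j=\lceil\log_2n\rceil-1,\dots,1,0$, put $m=\lceil n/2^j\rceil$ and do the following.

- Form the grid of points of $(\hat\theta+m^{-1/2}\mathbb Z)\cap\Theta$ within $2\sqrt{BD/m}$ of $\hat\theta$.
- At each grid point $\theta$, let $\hat Z(\theta)$ be the median of $C(j+1)$ runs with parameters $(\theta,a\theta+\hat\Gamma,m,\lceil Cm^{1/(\alpha-1)}\rceil)$.
- Replace $\hat\theta$ and $\hat\Gamma$ by the minimizer and minimum of $m^{-1}\log\hat Z(\theta)-a\theta$ over the grid.

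*Stage 2 (Sampling).* Return $\hat p$ from one run with parameters $(\hat\theta,a\hat\theta+\hat\Gamma,n,\lceil C(n/\varepsilon^\alpha)^{1/(\alpha-1)}\rceil)$.

**Theorem 2.** *Let $q$ be admissible and $\kappa=(q-1)/(q-2)$. For $n\ge n_0$ and $0<\varepsilon\le1/2$, Algorithm 1 satisfies (5). Stage 1 makes at most $Cn^\kappa$ calls, and Stage 2 makes at most $C(n/\varepsilon)^\kappa$.*

Taking $q=3$ when $\beta<2/3$, and $q$ close to $2/\beta$ otherwise, gives the upper bounds in Theorem 1.

**Corollary 1.** *Suppose also that $\Lambda\ge1/B$ on $\Theta$. Then the bounds of Theorem 2 hold for the first-passage probability $\mathbb P_\nu(\max_{t\le n}S_t\ge na)$.*

**Corollary 2.** *Over instances with reversible $Q$, the upper bound holds with exponent $2$ if $\omega_\beta>1/3$, and otherwise with any exponent above $(1+\omega_\beta)/(2\omega_\beta)$. For $2/3<\beta<1$, this is strictly better than $\kappa(\beta)$.*

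As $\rho\to1$, we have $\omega_\beta\to\sqrt{1-\beta}$. So for slowly mixing reversible chains, the quadratic bound extends almost to $\beta=8/9$.

## 5. Lower Bounds for All Algorithms

### 5.1. Two-regime volatility models

A *two-regime model* has a finite latent chain, a fixed initial state, and increments $Y_i\sim N(0,\sigma^2(X_i))$. Each state is *low*, with $\sigma^2=1$, or *high*, with $\sigma^2=v=1+2J$ for some $J>0$. The increments have conditional mean zero. Hence the Poisson equation is solved by a constant, and the link of Fuh et al. (2023) is the trivial one, which we use.

We allow the algorithm more than Definition 2 does. In an *extended call* at a generated state, it learns the exact probability that the next state is high, names a regime, and receives a successor conditioned on that regime. It can therefore sample under any link that depends on the regimes, and evaluate its normalizer $\phi$ exactly.

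**Theorem 3.** *Fix $\rho\in(0,1)$ and $\beta,\eta>0$. In each case below there are $B,\Theta,c,n_0$ with the following property. For $n\ge n_0$ and $e^{-cn}\le\varepsilon\le1/2$, any algorithm that satisfies (5) on all two-regime instances in $\mathcal C(\rho,\beta,B,\Theta)$ needs at least*

*(i) $c(n/\varepsilon)^2$ extended calls, for every $\beta$;*

*(ii) $c(n/\varepsilon)^{(2-\beta)/(2-2\beta)-\eta}$ extended calls, if $\beta<1$;*

*(iii) $e^{cn}$ extended calls, if $\beta>1$.*

The models for (ii) contain an entry corridor of length $t$, followed by an exit corridor of the same length. The chain advances through the entry corridor with probability about $\rho^2$ per step. While it does so, it looks exactly like an ordinary run of high states, which continues with probability about $\rho^\beta$. No selection rule can tell the two apart, so reaching the end takes about $\rho^{-(2-\beta)t}$ calls. Yet the two corridors change $p_n$ by a relative amount of about $n\rho^{2(1-\beta)t}$. Setting this amount equal to $\varepsilon$ gives the exponent.

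**Remark 1.** Showing the algorithm the names of the states does not help it. Give each of a large number of labels an independent random type, equal to the initial state with probability close to one. Let the chain move to a uniformly chosen label of the required type. This preserves the class and $p_n$. For a fixed number of calls, and up to an arbitrarily small error in total variation, each returned label is a new uniform label, and each unseen label that the algorithm tries acts as the initial state. Such a run can be reproduced without seeing any names.

### 5.2. Hardness at every model beyond the threshold

The exponential phase is not confined to specially built models.

**Theorem 4.** *Let $\mathsf M$ be an instance with the trivial link, a finite irreducible latent chain, and $\psi$ finite for all $\theta$. Suppose that Assumptions EC.1–EC.3 hold and $\beta(\theta_*)>1$. Then there is $c>0$ such that, for all large $n$, some model $\mathsf M'$ has the following properties.*

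*(i) It has one more state than $\mathsf M$, uses the same increment laws, satisfies (3), and is reversible if $\mathsf M$ is.*

*(ii) Any algorithm that satisfies (5) with $\varepsilon=1/2$ on both models makes more than $e^{cn}/4$ calls on $\mathsf M$ with probability at least $1/4$.*

A particle method may return the right answer on $\mathsf M$ much sooner. Theorem 4 says that the answer cannot be guaranteed from the simulation output and the mixing rate.

**Corollary 3.** *For $\beta>1$ there are $B,\Theta$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized algorithm, given a Boolean circuit that simulates the latent chain, satisfies (5) with $\varepsilon=1/2$ on the two-regime instances in $\mathcal C(\rho,\beta,B,\Theta)$ in time polynomial in $n$ and the circuit size.*

## 6. Two Applications

### 6.1. The accuracy required of an approximate eigenfunction

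Let $e^g$ be any trial eigenfunction with $g$ bounded, obtained for example from a Poisson equation or a neural network. Take $k=\psi(x,x',\theta)+g(x')$. Then (1) becomes
$$u(x,x',\theta)=\log\mathbb E_x[e^{\theta Y_1+g(X_1)}]-g(x).$$
This function is constant exactly when $e^g$ is an eigenfunction. Let $\delta$ be its oscillation. Since $\Lambda(\theta)\ge\inf u$, we have $\beta(\theta)\le\delta/\log(1/\rho)$.

The index is continuous in $\theta$, being a difference of finite convex functions. Under our assumptions, with $\Theta$ a short interval containing $\theta$ and $\theta_*$, the cost is therefore quadratic if $\delta<\frac23\log(1/\rho)$ and polynomial if $\delta<\log(1/\rho)$. Here $\rho$ is the mixing rate of $Q$. The example in EC.3.4, with $w$ small, shows that a residual with oscillation just above $\log(1/\rho)$ can force exponential cost.

### 6.2. Stochastic volatility with many factors

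Let $X_{i+1}=AX_i+(I-AA^\top)^{1/2}\epsilon_{i+1}$ be a stationary Gaussian autoregression in $\mathbb R^d$, with $\|A\|\le\rho$. The Hermite expansion gives (3) with constant one. Let $Y_i\sim N(0,\sigma^2(X_i))$, where $\sigma^2$ is any measurable function with values in $[v_0,v_1]\subset(0,\infty)$.

For $a>0$, the trivial link satisfies our assumptions with $\Theta=[a/v_1,a/v_0]$ (argue as in EC.3.1), and
$$\beta(\theta)\le\frac{a^2(v_1-v_0)}{2v_0^2\log(1/\rho)}\qquad\text{on }\Theta.$$
The cost is quadratic when this quantity is below $2/3$, and polynomial when it is below $1$. The number of calls depends neither on $d$ nor on the smoothness of $\sigma$.

## 7. Some Remarks

The residual must be bounded. This excludes the Heston and GARCH examples of Fuh et al. (2023) under their general linear links. The constants in Algorithm 1 are not optimized, and we have not tested it numerically. We do not settle the boundary case $\beta=1$. For reversible chains, Corollary 2 and Theorem 4 show that the threshold is still $\beta=1$, but we do not know whether the exponent in Corollary 2 is optimal.

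---

# Electronic Companion

## EC.1. Regularity Conditions

Let $\Theta\subset[1/B,B]$ be a compact interval, and let $\Theta^+$ be its closed $1/B$-neighborhood. Statements about $u$ hold almost everywhere for $\pi(\mathrm dx)Q(x,\mathrm dx')$.

**Assumption EC.1.** Inequality (3) holds, and $\nu\le B\pi$.

**Assumption EC.2.** $|g|\le B$, and $|u(x,x',\theta)|\le B$ for $\theta\in\Theta^+$.

**Assumption EC.3.** $\Lambda(\theta)-\theta^2/(2B)$ is convex on $\Theta^+$, and the minimizer $\theta_*$ of $\Gamma$ over $\Theta^+$ lies in $\Theta$.

## EC.2. Proofs of the Upper Bounds

### EC.2.1. Proof of Lemma 1

(i) Write $\Pi f=\pi(f)$. The operators $Q^m-\Pi$ and $Q^{*m}-\Pi$ have norm at most $B\rho^m$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, their norm on $L^q$ is at most $2B\rho^{2m/q}$. So (6) holds with $\varrho=\rho^{2/q}<\rho^\beta$.

(ii) We first prove a discrete-time inequality of Stroock–Varopoulos type. Put $\omega=1-2/q$ and
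$$\chi(x)=\cosh(\omega\operatorname{arccosh}x),\qquad \rho_q=\rho\,\chi(1/\rho).$$
The hypothesis says that $\rho_q<\rho^\beta$. The derivative $\chi'(\cosh y)=\omega\sinh(\omega y)/\sinh y$ decreases in $y>0$ and lies in $[0,1]$. Hence $\chi$ lies below its tangent $A_0+A_1x$ at $1/\rho$. Here $0\le A_1\le1$ and $A_0+A_1\ge\chi(1)=1$, so $A_0\ge0$. Also $A_0\rho+A_1=\rho_q$.

Let $h\ge0$ be in $L^q$, and let $(X_0,X_1)$ be a stationary step of $Q$. Put $V_i=h(X_i)^{q/2}$. Reversibility gives
$$\pi(h^{q-1}Qh)=\mathbb E\big[V_0V_1\cosh(\omega\log(V_0/V_1))\big]\le A_0\mathbb E[V_0V_1]+A_1\mathbb E[V_0^2],$$
where zero values are handled by continuity. Since $Q$ is self-adjoint, (3) implies $\|Q-\Pi\|_2\le\rho$. Thus $\mathbb E[V_0V_1]\le\rho\|h\|_q^q+\pi(h^{q/2})^2$. By the Cauchy–Schwarz inequality, $\pi(h^{q/2})^2\le\|h\|_1\|h\|_q^{q-1}$. Therefore
$$\pi(h^{q-1}Qh)\le\|h\|_q^{q-1}\big(\rho_q\|h\|_q+A_0\|h\|_1\big).$$

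Fix $\varrho\in(\rho_q,\rho^\beta)$ and $f\ge0$. The function $h=\sum_{j=0}^m\varrho^{-j}Q^jf$ satisfies $h\le f+\varrho^{-1}Qh$. Multiplying by $h^{q-1}$ and integrating gives
$$(1-\rho_q/\varrho)\|h\|_q\le\|f\|_q+(A_0/\varrho)\|h\|_1.$$
Now (6) follows from $Q^mf\le\varrho^mh$ and $\|h\|_1\le\varrho^{-m}\|f\|_1/(1-\varrho)$. ∎

### EC.2.2. Proof of Lemma 2

Qualitative spectral gaps for positive operators on $L^q$ are studied by Gong and Wu (2006). We need constants that are uniform over the class, and obtain them with the two-norm argument of Hairer and Mattingly (2011).

Put $K=e^{-\bar u(\theta)}K_\theta$ and $c_0=e^{-2B}$. On nonnegative functions, $c_0Q\le K\le Q$, and likewise for the transposes. Thus (6) holds for $K$ and $K^*$. For nonzero $f\ge0$, Chebyshev's inequality and (3) give
$$\pi\big(K^mf<c_0^m\pi(f)/2\big)\le4B^2\rho^{2m}\|f\|_2^2/\pi(f)^2,\tag{EC.1}$$
and likewise for $K^*$.

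*Step 1: Eigenfunctions.* Let $\lambda$ be the spectral radius of $K$ on $L^q$. The formula for $Z_m$ gives $1\ge\lambda\ge e^{\Lambda(\theta)-\bar u(\theta)}\ge\rho^\beta$.

The spectral radius of a positive operator belongs to its spectrum. So the positive operators $(z-K)^{-1}$ are unbounded as $z\downarrow\lambda$. Normalizing suitable images gives $h_j\ge0$ with $\|h_j\|_q=1$ and $\|Kh_j-\lambda h_j\|_q\to0$.

Fix $m_0$ with $C_0\varrho^{m_0}\le\rho^{\beta m_0}/4$. By (6),
$$\lambda^{m_0}\le\lambda^{m_0}/4+C_0\liminf_j\pi(h_j).$$
A weak limit point of $(h_j)$ is therefore a nonnegative eigenfunction with mean at least $c$. After scaling, we have $Kr=\lambda r$, $\pi(r)=1$, and $\|r\|_q\le C$. The same argument gives $K^*l=\lambda'l$ with $\lambda'\le1$, $\pi(l)=1$, and $\|l\|_q\le C$.

Since $r\ge K^mr$ and $l\ge K^{*m}l$, inequality (EC.1) shows that $\pi(r<\delta)+\pi(l<\delta)\to0$ uniformly. In particular $c\le\pi(lr)\le C$, which forces $\lambda'=\lambda$. Rescale $r$ so that $\pi(lr)=1$.

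*Step 2: A two-norm inequality.* Put $T=K/\lambda$ and $|f|_l=\pi(l|f|)$. Then $|Tf|_l\le|f|_l\le C\|f\|_q$, and
$$\|f\|_1\le\pi(l<\delta)^{1/2}\|f\|_q+\delta^{-1}|f|_l.$$
Insert this, with $\delta$ small, into $\|T^{m_0}f\|_q\le\frac14\|f\|_q+C\|f\|_1$. We obtain $\|T^{m_0}f\|_q\le\frac12\|f\|_q+C|f|_l$. Iteration gives
$$\|T^mf\|_q\le C2^{-m/m_0}\|f\|_q+C_1|f|_l\qquad(m\ge0).\tag{EC.2}$$

*Step 3: Contraction.* Let $f\ne0$ be real with $\pi(lf)=0$. Suppose first that $\|f\|_q\le4C_1|f|_l$. By Hölder's inequality and interpolation,
$$\tfrac12|f|_l=|f^\pm|_l\le\|l\|_q\|f^\pm\|_1^{1-2/q}\|f^\pm\|_2^{2/q}.$$
Since $q>2$, this gives $\pi(f^\pm)\ge c|f|_l$.

Fix $m$ so large that $C2^{-m/m_0}\le1/2$ in (EC.2), and that the right side of (EC.1) is at most $1/4$ for both $f^+$ and $f^-$. This $m$ does not depend on $f$. Fix $\delta$ with $\pi(l<\delta)\le1/4$. On a set of measure at least $1/4$, we have both $l\ge\delta$ and $\min(T^mf^+,T^mf^-)\ge c|f|_l$. Hence, for a constant $c_2\in(0,1)$,
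$$|T^mf|_l=|f|_l-2\pi\big(l\min(T^mf^+,T^mf^-)\big)\le(1-c_2)|f|_l.$$

Put $\vartheta=c_2/(2C_1)$ and $[f]=|f|_l+\vartheta\|f\|_q$. In the case just considered, (EC.2) gives $[T^mf]\le(1-c_2/2)[f]$. If instead $\|f\|_q>4C_1|f|_l$, it gives
$$[T^mf]\le[f]-\tfrac14\vartheta\|f\|_q\le(1-c)[f].$$
So $T^m$ contracts the invariant hyperplane $\{\pi(lf)=0\}$ in a norm equivalent to $\|\cdot\|_q$. It follows that $\|T^jf-r\pi(lf)\|_q\le C\gamma^j\|f\|_q$ for all $j$ and $f$.

The functions $f_0,f_1$ are bounded and have mean at least $e^{-B}$. By Step 1, $\pi(f_0r)\pi(lf_1)\ge c$. Thus $\pi(f_0T^jf_1)\in[c,C]$ for large $j$, and for the remaining $j$ this follows from $T\ge c_0Q$. Hence $\lambda=e^{\Lambda(\theta)-\bar u(\theta)}$, which proves (i) and (ii).

*Step 4: Perturbation.* The weight defining $K_z$ is analytic and bounded by $e^B$ for $|z-\theta|<1/B$. So $T_z=e^{-\Lambda(\theta)}K_z$ is analytic, with $\|T_z-T\|_q\le C|z-\theta|$ near $\theta$.

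By Step 3, the resolvent of $T$ is uniformly bounded outside the two disjoint discs $|\zeta-1|<(1-\gamma)/3$ and $|\zeta|<(1+2\gamma)/3$. By a Neumann series, the same holds for $T_z$ in a uniform neighborhood of $\theta$. Integrating around the two discs (Kato 1966, Chapter VII) gives
$$T_z^j=\lambda(z)^jP_z+O\big(((1+2\gamma)/3)^j\big).$$
Here $\lambda(z)$ is analytic and lies in the first disc, and $P_zf=r\pi(lf)+O(|z-\theta|\,\|f\|_q)$.

For real $z$ near $\theta$, we have $\pi(f_0P_zf_1)\ge c$, so $\Lambda(z)=\Lambda(\theta)+\log\lambda(z)$. This is the required extension, and the bound on $K_z^j$ follows. The same argument applies to $K_z^*$. Its eigenvalue agrees with $\lambda(z)$ for real $z$, and hence for all $z$ in the neighborhood. ∎

### EC.2.3. Proof of Proposition 1

Put $W_t=\exp\sum_{i\le t}(u(X_{i-1},X_i,\theta)-L)$. Since $\mathbb E\lfloor w+U\rfloor=w$, induction gives, for $f\ge0$,
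$$\mathbb E\sum_{(x,y)\in\text{generation }t}f(x,y)=N\,\mathbb E^\theta_\nu[e^{g(X_0)}W_tf(X_t,S_t)].\tag{EC.3}$$
By Lemma 2, each generation has expected size at most $CN$. This proves the cost bound.

The following local estimates use the spectral method of Nagaev (1957).

**Lemma EC.1.** *For $m\le n$ there are functions $h_m,l_m$ with $\|h_m\|_q+\|l_m\|_q\le C(m+1)^{-1/2}$ such that, for every interval $I$ of length one and every $f\ge0$,*
$$\mathbb E_x^\theta[W_mf_1(X_m);S_m\in I]\le h_m(x),\qquad\mathbb E_\nu^\theta[e^{g(X_0)}W_mf(X_m);S_m\in I]\le\pi(l_mf).$$
*If $|\theta-\theta_*|\le R/\sqrt n$ and $n\ge n_0$, then $p_n\ge cn^{-1/2}e^{n\Gamma(\theta)}$.*

*Proof.* By Lemma 2(iii), the first three derivatives of $\Lambda$ are bounded near $\theta$. By Assumption EC.3, $\Lambda''(\theta)\ge1/B$. Decrease $\xi_0$ so that, for $|\xi|\le\xi_0$, the cubic Taylor remainder of $\Lambda(\theta+i\xi)$ is at most $\xi^2/(4B)$. Then $\operatorname{Re}\Lambda(\theta+i\xi)\le\Lambda(\theta)-\xi^2/(4B)$.

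A constant multiple of the Fejér kernel $\int_{-\xi_0}^{\xi_0}(1-|\xi|/\xi_0)e^{i\xi y}\mathrm d\xi$ dominates $\mathbb 1_{[0,1]}(y)$. Translating it shows that we may take
$$h_m=Ce^{-mL}\int_{-\xi_0}^{\xi_0}|K_{\theta+i\xi}^mf_1|\,\mathrm d\xi,\qquad l_m=Ce^{-mL}\int_{-\xi_0}^{\xi_0}|K_{\theta+i\xi}^{*m}f_0|\,\mathrm d\xi.$$
The norm bounds follow from Lemma 2(iii).

Let $\tilde{\mathbb P}$ have density $e^{\theta S_n}/Z_n(\theta)$ with respect to $\mathbb P_\nu$. The function $e^{-n\Lambda(z)}Z_n(z)$ is analytic, bounded, and at least $c$ at $\theta$. So the characteristic function of $S_n$ under $\tilde{\mathbb P}$ is
$$(1+O(|\xi|))\,e^{n(\Lambda(\theta+i\xi)-\Lambda(\theta))}\qquad(|\xi|\le\xi_0).$$
It differs from that of $N(n\Lambda'(\theta),n\Lambda''(\theta))$ by at most $\Delta(\xi)=C(|\xi|+n|\xi|^3)e^{-n\xi^2/(4B)}$. Esseen's smoothing inequality (Feller 1971, XVI.3) bounds the uniform distance between the two distribution functions by
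$$C\int_{-\xi_0}^{\xi_0}\frac{\Delta(\xi)}{|\xi|}\,\mathrm d\xi+\frac C{\xi_0\sqrt n}\le\frac C{\sqrt n}.$$

Since $\Lambda'(\theta_*)=a$, the normal mean is within $C\sqrt n$ of $na$. Hence $\tilde{\mathbb P}(na<S_n\le na+A)\ge(cA-C)/\sqrt n$ for $A\le\sqrt n$. Fix a large constant $A$ and use
$$p_n\ge Z_n(\theta)e^{-\theta(na+A)}\,\tilde{\mathbb P}(na<S_n\le na+A).\qquad∎$$

We now prove the moment bound for $\hat p$. Put $F(y)=e^{-\theta(y-na)}\mathbb 1\{y\ge na\}$ and
$$H_t(x,y)=\mathbb E_x^\theta[W_{n-t}f_1(X_{n-t})F(y+S_{n-t})].$$
Let $M_t$ be the sum of $H_t$ over generation $t$. Then $(M_t)$ is a martingale and $\hat p/p_n=M_n/\mathbb EM_n$. By Lemma EC.1, $\mathbb EM_n\ge cN/\sqrt n$.

Each increment of the martingale, including $M_0-\mathbb EM_0$, is a sum of conditionally independent centered terms. Each term is an offspring count times a value of $H_t$, minus its conditional mean.

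For martingale differences $D_i$ and $1\le\alpha\le2$, we have $\mathbb E|\sum D_i|^\alpha\le2\sum\mathbb E|D_i|^\alpha$ (von Bahr and Esseen 1965). Apply this across generations and then within each generation. Offspring counts are bounded integers, so the $\alpha$th power of a count is at most $C$ times the count. With (EC.3), we get
$$\mathbb E|M_n-\mathbb EM_n|^\alpha\le CN\sum_{t=0}^n\mathbb E^\theta_\nu[e^{g(X_0)}W_tH_t(X_t,S_t)^\alpha].\tag{EC.4}$$

For $j\in\mathbb Z$, define $\bar H_{t,j}(x)$ as $H_t(x,j)$ with $F$ replaced by $\bar F(y)=\sup_{0\le s<1}F(y+s)$. It dominates $H_t(x,y)$ for $y\in[j,j+1)$. Since $\theta\ge1/B$, the suprema of $\bar F$ over consecutive unit intervals have bounded sum. Therefore
$$\bar H_{t,j}\le Ch_{n-t},\qquad\sum_j\bar H_{t,j}\le Ce^{-(n-t)L}K_\theta^{n-t}f_1,$$
and the last function has bounded $L^q$ norm. By Lemma EC.1 and Hölder's inequality with $1+(\alpha-1)+1=q$, the $t$th term of the sum in (EC.4) is at most
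$$\sum_j\pi(l_t\bar H_{t,j}^\alpha)\le C\|l_t\|_q\|h_{n-t}\|_q^{\alpha-1}\le C(t+1)^{-1/2}(n-t+1)^{-(\alpha-1)/2}.$$
These terms sum to at most $Cn^{1-\alpha/2}$. Dividing (EC.4) by $(cN/\sqrt n)^\alpha$ gives the claim.

For $\hat Z$, take $F\equiv1$. Then $\mathbb EM_n\ge cN$, and each term of the sum in (EC.4) is at most
$$\|e^{-tL}K_\theta^{*t}f_0\|_q\,\|e^{-(n-t)L}K_\theta^{n-t}f_1\|_q^\alpha\le C.\qquad∎$$

### EC.2.4. Proof of Theorem 2

By Lemma 2 and Assumption EC.3, there are constants $C_2,C_3$ such that, on $\Theta$,
$$\frac{(\theta-\theta_*)^2}{2B}\le\Gamma(\theta)-\Gamma(\theta_*)\le C_2(\theta-\theta_*)^2,$$
and $|m^{-1}\log\hat Z-\Lambda(\theta)|\le C_3/m$ whenever $\hat Z$ is within a factor $2$ of $Z_m(\theta)$. Also $|\Gamma|\le C$ on $\Theta$, because $a=\Lambda'(\theta_*)$ is bounded.

Take a constant $D\ge\max(2C_3+C_2,\,2\sup_\Theta|\Gamma|)$. We show that the step with horizon $m$ ends with
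$$|\hat\Gamma-\Gamma(\hat\theta)|\le D/m,\qquad\Gamma(\hat\theta)-\Gamma(\theta_*)\le D/m,\tag{EC.5}$$
except with small probability. The initial values satisfy (EC.5) with $m=1$.

Suppose that (EC.5) holds for the previous horizon, which is at least $m/2$. Then $|\hat\theta-\theta_*|\le2\sqrt{BD/m}$. So the grid has a bounded number of points, one of which is within $m^{-1/2}$ of $\theta_*$. At every grid point,
$$|a\theta+\hat\Gamma-\Lambda(\theta)|=|\hat\Gamma-\Gamma(\theta)|\le(4D+16BDC_2)/m.$$

Proposition 1 and Markov's inequality now apply. For large enough constants, each run finishes within budget and is within a factor $2$ of $Z_m(\theta)$, with probability at least $7/8$. By Hoeffding's inequality, all medians at step $j$ are this accurate except with probability $2^{-j}/16$. In that case the new values satisfy
$$|\hat\Gamma-\Gamma(\hat\theta)|\le C_3/m,\qquad\Gamma(\hat\theta)-\Gamma(\theta_*)\le(2C_3+C_2)/m,$$
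which gives (EC.5).

Thus Stage 1 fails with probability at most $1/8$. Since $\kappa=\alpha/(\alpha-1)$, it makes at most $C\sum_j(j+1)(n/2^j)^\kappa\le Cn^\kappa$ calls.

On success, (EC.5) with $m=n$ supplies both hypotheses of Proposition 1. By Markov's inequality, Stage 2 is inaccurate or aborted with probability at most $1/8$. Its budget is $CnN\le C(n/\varepsilon)^\kappa$. ∎

### EC.2.5. Proofs of Corollaries 1 and 2

For Corollary 1, change only Stage 2. Remove a particle $(x,y)$ when it first has $y\ge na$, and score $N^{-1}e^{mL-g(x)-\theta y}$, where $m$ is its generation. The total score is unbiased by (2).

Let $H_t^{(m)}$ be $H_t$ with final time $m$ in place of $n$, and with the same function $F$. In the normalization of EC.2.3, a particle of generation $t$ has expected score at most $\sum_{m=t}^ne^{-(n-m)L}H_t^{(m)}$. For large $n$ we have $L\ge1/(2B)$. By Jensen's inequality, the $t$th term in (EC.4) is then at most
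$$C(t+1)^{-1/2}\sum_{m=t}^ne^{-(n-m)L}(m-t+1)^{-(\alpha-1)/2}\le C(t+1)^{-1/2}(n-t+1)^{-(\alpha-1)/2}.$$
The target is at least $p_n$, so the rest of the proof is unchanged.

For Corollary 2, combine Theorem 2 with Lemma 1(ii), noting that $(q-1)/(q-2)=(1+\omega)/(2\omega)$ for $\omega=1-2/q$. The function $x\mapsto\operatorname{arccosh}e^x$ is strictly concave and vanishes at zero. Hence $\omega_\beta>1-\beta$, while $\kappa(\beta)$ corresponds to $\omega=1-\beta$. ∎

## EC.3. Proofs of the Lower Bounds

### EC.3.1. Preliminaries on two-regime models

Take $\Theta=[1/(2v),2v]$ and $a\in[1/2,2v]$. Given the latent path, $S_n\sim N(0,V)$ with $n\le V\le vn$. Thus $Z_n(\theta)=\mathbb Ee^{\theta^2V/2}$.

It follows that $\Lambda(\theta)-\theta^2/2$ is convex, and that the subgradients of $\Lambda$ at $\theta>0$ lie in $[\theta,v\theta]$. Hence $\theta_*\in[a/v,a]\subset\Theta$. Assumptions EC.2 and EC.3 therefore hold once $B$ is large in terms of $v$. In each construction, only Assumption EC.1 and the index remain to be checked.

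**Lemma EC.2.** *Let $n$ be large and $e^{-n/20}\le\varepsilon\le1/2$. Suppose that two models with the same $v$ have $Z_n^1(1)\ge(1+8\varepsilon)Z_n^0(1)$. Then, for some $a\in[1/2,2v]$, any algorithm that satisfies (5) on both has output laws at total variation distance at least $1/2$.*

*Proof.* We have $Z_n(1)=\int e^y\,\mathbb P(S_n\ge y)\,\mathrm dy$. Given $V$, the integrand is at most $e^y$ for $y<0$, and at most $e^{V/2}e^{-(y-V)^2/(2V)}$ for $y\ge0$. So values $y\notin[n/2,2vn]$ contribute at most $Ce^{-n/10}Z_n(1)$.

If $p_n^1\le(1+4\varepsilon)p_n^0$ held for all $a\in[1/2,2v]$, we would get $(1-Ce^{-n/10})(1+8\varepsilon)\le1+4\varepsilon$. This is false for large $n$. So for some $a$ we have $p_n^1>(1+4\varepsilon)p_n^0$, and hence $(1-\varepsilon)p_n^1>(1+\varepsilon)p_n^0$. The two sets of acceptable outputs are disjoint. ∎

### EC.3.2. Proof of Theorem 3(i)

A state consists of a regime and a bit $b$, and the chain starts at $(\text{low},0)$. The next regime is high with probability $1/2+\rho b/4$. The next bit is an independent Bernoulli variable with mean $\vartheta\in[1/2,3/4]$.

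Put $h=1/2+\rho\vartheta/4$. Under $\pi$, the regime and the bit are independent, and each state has mass at least $1/16$. The operator $p-\Pi$ has rank one, with norm
$$\frac\rho4\sqrt{\frac{\vartheta(1-\vartheta)}{h(1-h)}}\le\rho.$$
Also $\bar u(\theta)-\Lambda(\theta)\le\theta^2J\le4v^2J$. So the index is at most $\beta$ when $J$ is small.

The regimes at different times are independent, so
$$Z_n(1)=e^{n/2}\,\frac{1+e^J}2\,\big(1+h(e^J-1)\big)^{n-1}.$$
For a large constant $C$, the values $\vartheta=1/2$ and $\vartheta=1/2+C\varepsilon/n$ satisfy the hypothesis of Lemma EC.2.

An extended call depends on $\vartheta$ only through one fresh bit. After $N$ calls, the Kullback–Leibler divergence between the two output laws is therefore at most $CN\varepsilon^2/n^2$. Pinsker's inequality gives $N\ge c(n/\varepsilon)^2$. ∎

### EC.3.3. Proof of Theorem 3(ii)

*Step 1: The models.* Put $w=\rho^\beta$. Fix $\rho_1<\rho$ and put $s=\rho_1^2$. Fix a small $\zeta>0$ and a large $J$. Let $t\ge3$. No constant below depends on $t$.

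The states are $0$, $1$, an entry corridor $e_1,\dots,e_t$, and an exit corridor $d_{t-1},\dots,d_1$. Write $e_0=d_0=0$ and $d_t=e_t$. Let $\mu$ be the probability with $\mu(1)=w$, with $\mu(d_j)=\zeta s^j$ for $1\le j<t$, and with the remaining mass at $0$. The chain starts at $0$ and moves as follows.

- From $1$, it moves according to $\mu$.
- From $e_j$ with $0\le j<t$, it moves according to $\mu$, except that part of the mass at $1$ is moved to $e_{j+1}$. This part is $\zeta s$ if $j=0$ and $s$ otherwise. Note that $s<w$.
- From $d_j$ with $1\le j\le t$, it moves to $d_{j-1}$.

In model $\mathsf M^1$, only state $0$ is low. In model $\mathsf M^0$, states $0$ and $e_t$ are low. The two models have the same latent chain.

*Step 2: Membership in the class.* Let $\bar\pi=\pi\{1,e_0,\dots,e_{t-1}\}$. Stationarity gives
$$\pi(e_j)=\pi(0)\zeta s^j\quad(1\le j\le t),\qquad\pi(d_j)=\pi(d_{j+1})+\bar\pi\zeta s^j\quad(1\le j<t).$$
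Thus $\pi(d_j)\le\bar\pi\zeta s^j/(1-s)$ for $1\le j\le t$. Using this bound for $d_{j+1}$ in the recursion gives $\pi(d_{j+1})\le s\,\pi(d_j)$ for $1\le j<t$. The corridors have total mass $O(\zeta)$, so $\pi(1)=w+O(\zeta)$ and $\pi(0)=1-w+O(\zeta)$.

The operator $p$ on $L^2(\pi)$ is unitarily equivalent to the matrix $A(x,y)=\sqrt{\pi(x)/\pi(y)}\,p(x,y)$. Write $A=A_0+A_1+A_2$ as follows.

- $A_0(x,y)=\sqrt{\pi(x)\pi(y)}$ on $\{0,1\}^2$, and $A_0$ is zero elsewhere.
- $A_1$ consists of the entries of $A$ along the path $e_1\to\dots\to e_t\to d_{t-1}\to\dots\to d_1$.
- $A_2$ is the remainder.

The matrix $A_1$ has at most one nonzero entry in each row and column, and each entry is at most $\sqrt s$. Hence $\|A_1\|\le\rho_1$.

Off the path we have $p(x,y)\le C\pi(y)$, and on $\{0,1\}^2$ we have $p(x,y)=\pi(y)+O(\zeta)$. So $A_2$ has Hilbert–Schmidt norm $O(\sqrt\zeta)$. So does the difference between $A_0$ and the matrix of $\Pi$. Therefore
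$$\|p-\Pi\|_2\le\rho_1+C\sqrt\zeta\le\rho$$
for small $\zeta$, and Assumption EC.1 holds.

Paths that stay at $1$ give $\Lambda(\theta)\ge\theta^2v/2+\log w$. So both models have index at most $\beta$.

*Step 3: The answers differ.* In $\mathsf M^0$, put $K=e^{-v/2}K_1=p\Delta$. Here $\Delta$ is diagonal, equal to $1$ at high states and $e^{-J}$ at low states. Let $\lambda$ be the spectral radius of $K$. Since $A_0$ and $A_1$ act on disjoint sets of coordinates and $\rho_1<w$,
$$\lambda\le\|\Delta^{1/2}A\Delta^{1/2}\|\le\bar w:=w+e^{-J}+C\sqrt\zeta,$$
where $C$ does not depend on $J$ or $\zeta$.

Apply Lemma 2 at $\theta=1$. Since $\pi(0)$ is bounded below, so are $r(0)$ and $l(0)$. Hence $K^i(0,0)\ge c\lambda^i$ for $i\ge i_0$, and $K^n1(0)\le C\lambda^n$.

Each visit to $e_t$ multiplies a path's contribution to $Z_n(1)$ by $e^J$ in $\mathsf M^1$, relative to $\mathsf M^0$. So $Z_n^1(1)/Z_n^0(1)-1$ is at least $J$ times the mean number of visits under the weighted path law of $\mathsf M^0$.

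The loop from $0$ through both corridors and back to $0$ has $2t$ steps and $K$-weight $\zeta s^te^{-2J}$. For $t\le n/4$ and large $n$, it follows that
$$\frac{Z_n^1(1)}{Z_n^0(1)}-1\ge J\zeta s^te^{-2J}\,\frac{\sum_{i=0}^{n-2t}K^i(0,0)K^{n-2t-i}(0,0)}{K^n1(0)}\ge c_1n\Big(\frac{\rho_1}{\bar w}\Big)^{2t}.$$

Choose the largest integer $t$ for which the last expression is at least $8\varepsilon$. If $n$ is large and $\varepsilon\ge e^{-cn}$ with $c$ small, then $3\le t\le n/4$, and Lemma EC.2 applies. By maximality of $t$,
$$(\bar w/\rho_1)^{2(t+1)}>c_1n/(8\varepsilon).\tag{EC.6}$$

*Step 4: The models are hard to distinguish.* Consider a reference model on $\{0,1,d_1,\dots,d_{t-1}\}$. States $0$ and $1$ move according to $\mu$, each $d_j$ moves to $d_{j-1}$, and only $0$ is low. Run the algorithm on this model with at most $N$ extended calls. It generates a forest with at most $N$ nodes.

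Now mark some nodes in state $1$, using independent coins that the algorithm never sees.

- If the parent is in state $0$, the node receives mark $1$ with probability $\zeta s/w$.
- If the parent has mark $j$, the node receives mark $j+1$ with probability $s/w$.

Read mark $j$ as state $e_j$. Until the first node with mark $t-1$ appears, this is an exact simulation of the run on either $\mathsf M^0$ or $\mathsf M^1$. Indeed, for $j\le t-2$, the state $e_{j+1}$ is high in both models. So the probability of a high successor of $e_j$ is the same as under $\mu$, and the marks give the correct conditional law of the successor.

Given the whole reference forest, a node has mark $t-1$ only if $t-1$ specified coins all succeed. This has probability at most $(s/w)^{t-1}$. The output laws on $\mathsf M^0$ and $\mathsf M^1$ are therefore within $N(s/w)^{t-1}$ in total variation. By Lemma EC.2 and (EC.6),
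$$N\ge\tfrac12(w/s)^{t-1}\ge c(n/\varepsilon)^{\kappa'},\qquad\kappa'=\frac{\log(w/\rho_1^2)}{2\log(\bar w/\rho_1)}.$$
Take $\rho_1$ close to $\rho$, and then $\zeta$ small and $J$ large. Then $\kappa'>(2-\beta)/(2-2\beta)-\eta$. ∎

### EC.3.4. Proofs of Theorem 4, Theorem 3(iii), and Corollary 3

Let $\mathsf M$ be as in Theorem 4. Choose a transition that maximizes $\psi(x,x',\theta_*)$, and write $\psi_\dagger$ for its cumulant generating function. Since $\beta(\theta_*)>1$, we can fix $\rho_1\le\rho$ with
$$\Lambda(\theta_*)-\psi_\dagger(\theta_*)+\log(1/\rho_1)<0.\tag{EC.7}$$

Define $\mathsf M_\zeta$ by adding a state $\dagger$. From every old state, the chain moves to $\dagger$ with probability $\zeta$ and otherwise follows $p$. From $\dagger$, it stays with probability $\rho_1$ and otherwise moves according to $\pi$. All new transitions carry the increment law with cumulant generating function $\psi_\dagger$.

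The new invariant law is a mixture of $\pi$ and $\delta_\dagger$, with weight $O(\zeta)$ on the latter. Its $L^2$ space splits into two orthogonal invariant subspaces.

- On functions that have $\pi$-mean zero and vanish at $\dagger$, the kernel acts as $(1-\zeta)p$.
- On functions that are constant on the old states, it acts as a two-state chain with second eigenvalue $\rho_1-\zeta$.

So (3) is preserved for small $\zeta$, and so is reversibility.

**Lemma EC.3.** *There is $c>0$ such that $p_n(\mathsf M_\zeta)/p_n(\mathsf M)\to\infty$, uniformly over $e^{-cn}\le\zeta\le1/n$.*

*Proof.* By Perron–Frobenius theory, $\Lambda$ is analytic and $Z_n(\theta_*)\le Ce^{n\Lambda(\theta_*)}$. Let $I$ be the convex conjugate of $\Lambda$. Then $p_n(\mathsf M)\le Ce^{-nI(a)}$. Since $\Lambda''(\theta_*)>0$, the function $I$ is smooth near $a$, with $I'(a)=\theta_*$.

Put $a_\dagger=\psi_\dagger'(\theta_*)$ and $m=\lfloor\delta n\rfloor$ for a small $\delta>0$. Consider paths that spend exactly the last $m$ steps at $\dagger$. They have probability $(1-\zeta)^{n-m}\zeta\rho_1^{m-1}$. We use two standard lower bounds (Dembo and Zeitouni 1998, Sections 2.2 and 2.3).

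By Cramér's theorem, the last $m$ increments sum to at least $ma_\dagger$ with probability at least
$$\exp\{-m(\theta_*a_\dagger-\psi_\dagger(\theta_*))-o(n)\}.$$
By the Gärtner–Ellis theorem, the first $n-m$ increments sum to at least $na-ma_\dagger$ with probability at least
$$\exp\Big\{-n(1-\delta)\,I\Big(\frac{a-\delta a_\dagger}{1-\delta}\Big)-o(n)\Big\}.$$

Expanding in $\delta$, and using $I(a)=\theta_*a-\Lambda(\theta_*)$, gives
$$-\frac1n\log p_n(\mathsf M_\zeta)\le I(a)+c+\delta\big[\Lambda(\theta_*)-\psi_\dagger(\theta_*)+\log(1/\rho_1)\big]+O(\delta^2)+o(1).$$
By (EC.7), the limit of the right side is below $I(a)$ when $\delta$ and then $c$ are small. ∎

*Proof of Theorem 4.* Take $\mathsf M'=\mathsf M_\zeta$ with $\zeta=e^{-cn}$. For large $n$, we have $p_n(\mathsf M')\ge4p_n(\mathsf M)$.

Suppose that the algorithm makes at most $1/(4\zeta)$ calls on $\mathsf M$ with probability above $3/4$. With probability above $1/2$, it then also returns a value at most $\frac32p_n(\mathsf M)$. Couple the runs on the two models until $\dagger$ is generated, which happens with probability at most $\zeta$ per call. On $\mathsf M'$, the algorithm returns such a value with probability above $1/4$. This contradicts (5). ∎

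*Proof of Theorem 3(iii).* Choose $\rho^\beta<w<\rho_1\le\rho$, and choose $J$ with $w+e^{-J}<\rho_1$. Let $\mathsf M$ have independent regimes, each high with probability $w$. Take $a=\Lambda'(1)\in[1,v]$. Then $\theta_*=1$, and (EC.7) holds because
$$\Lambda(1)-v/2=\log\big(w+(1-w)e^{-J}\big).$$

Let $\zeta=e^{-cn}$. Form $\mathsf M'$ as $\mathsf M_\zeta$, after replacing $w$ by $(w-\zeta)/(1-\zeta)$. This replacement changes path probabilities by a factor $(1+O(\zeta))^n\to1$. So Lemma EC.3 still separates the two answers.

Each model has a high state with holding probability above $\rho^\beta$, so each has index at most $\beta$. In both models, each old state has a high successor with probability exactly $w$. An extended call generates $\dagger$ with probability at most $\zeta/w$, and the two runs can be coupled until then. Hence at least $w/(2\zeta)$ calls are needed. Decreasing $c$ gives the claim. ∎

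*Proof of Corollary 3.* In the model $\mathsf M$ just used, take $w$ and $\rho_1$ dyadic and $J$ an integer. Take $a$ rational and so close to $\Lambda'(1)$ that (EC.7) still holds.

Given a Boolean formula with $m$ variables, put $n=\lceil2m/c\rceil$. Build a simulator that, at each old state, enters $\dagger$ when $m$ fresh random bits are all zero and another $m$ fresh bits satisfy the formula. Its circuit has polynomial size.

If the formula is unsatisfiable, the circuit simulates $\mathsf M$. Otherwise it simulates $\mathsf M_\zeta$ with $e^{-cn}\le4^{-m}\le\zeta\le2^{-m}\le1/n$, for large $m$. Both models lie in the class, as in the preceding proof. By Lemma EC.3, their tail probabilities differ by a factor of at least $100$ for large $m$.

Run the supposed algorithm on this circuit and on a circuit for $\mathsf M$, taking medians of repeated runs. Declare the formula satisfiable if the ratio of the two estimates exceeds $10$. This decides satisfiability in randomized polynomial time with bounded error. ∎
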